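# A Short Regret Proof for Online Influence Maximization under the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret theorem of Wen, Kveton, Valko, and Vaswani for IMLinUCB, an algorithm for online influence maximization with edge semi-bandit feedback. The main observation is that the theorem needs no elliptical potential lemma. Whatever the features are, an edge has squared confidence width at most $1/k$ in the round of its $k$-th observation, so a harmonic sum suffices. This merges the general and tabular cases of the theorem and improves the general bound by a factor of at least $\sqrt d$, where $d$ is the feature dimension. We also derive the confidence bounds directly, without ordering the edges of a cascade or citing a concentration theorem. The algorithm and the assumptions are unchanged, and nothing is lost in the constants.

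## 1 Introduction

A marketer who gives a product to a few members of a social network hopes that word of it will reach many others. Choosing those members is the *influence maximization* (IM) problem [4]. In the *independent cascade* (IC) model, each edge passes influence on independently, with its own probability. When these probabilities are unknown, the marketer has to learn them from the cascades that its own choices set off.

Wen et al. [11] proposed IMLinUCB for this task and bounded its regret in terms of a network parameter, the *maximum observed relevance*. Their proof has three parts: a smoothness bound for the influence spread, a bound on the sum of the confidence widths, and a concentration bound. Li et al. [6, Appendix E] later replaced the first part by a coupling. The simplest earlier proof that we know combines this coupling with the other two parts of [11]. Those parts use an elliptical potential argument for batched observations, a second version of that argument for the tabular case, a breadth-first ordering of each cascade, and the self-normalized martingale inequality of [1].

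We keep the coupling and replace the other two parts. First, we bound the widths by counting how often each edge has been observed. An edge is observed at most once per round, so batching causes no difficulty. As a result, the bound that [11] proves for the tabular case holds for all features, and it implies their general bound. Second, we handle the random set of observed edges by a product identity that needs no ordering of the edges. The confidence bounds then follow from a Gaussian integral and Markov's inequality. The proof uses no result from the bandit literature.

## 2 Influence Maximization under the Independent Cascade Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $L$ nodes and at least one edge. Given $y\in\{0,1\}^{\mathcal E}$, call an edge $e$ *live* if $y(e)=1$ and *dead* otherwise. A node is *influenced* by a source set $\mathcal S\subseteq\mathcal V$ if a directed path of live edges, possibly empty, leads to it from $\mathcal S$. Let $f(\mathcal S,y)$ be the number of influenced nodes. For $w\in[0,1]^{\mathcal E}$, let $f(\mathcal S,w)$ be the mean of $f(\mathcal S,y)$ when the $y(e)\sim\mathrm{Bern}(w(e))$ are independent.

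Fix a budget $K\le L$ and $\alpha,\gamma\in(0,1]$. On input $w$, an *$(\alpha,\gamma)$-approximation oracle* returns a set $\mathcal S$ of $K$ nodes whose value $f(\mathcal S,w)$ is, with probability at least $\alpha$, at least $\gamma$ times the optimum. Consequently,
$$
\mathbb E f(\mathcal S,w)\ \ge\ \alpha\gamma\max_{|\mathcal S'|=K}f(\mathcal S',w). \tag{1}
$$

## 3 Influence Maximization Semi-Bandit

This section recalls the setting and the algorithm of [11].

### 3.1 Protocol

The true probabilities $\bar w\in[0,1]^{\mathcal E}$ are hidden. In round $t=1,\dots,n$, the agent picks a set $\mathcal S_t$ of $K$ sources. The environment then draws $\mathbf w_t(e)\sim\mathrm{Bern}(\bar w(e))$, independently across edges and of everything before. Write $O(\mathcal S,y)$ for the set of edges whose start node is influenced by $\mathcal S$ under $y$. The agent earns $f(\mathcal S_t,\mathbf w_t)$ and sees $\mathbf w_t(e)$ for the edges in $O_t=O(\mathcal S_t,\mathbf w_t)$, which we call *observed*. The actions and observations of the first $t$ rounds form the history $\mathcal H_t$.

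### 3.2 Linear generalization

Each edge has a known feature vector $x_e\in\mathbb R^d$ with $\|x_e\|_2\le1$, and $\bar w(e)$ is modeled as $x_e^\top\theta^*$ for an unknown $\theta^*$. In the *tabular* case, $d=|\mathcal E|$ and the $x_e$ are the standard basis vectors. We write $\|x\|_M=\sqrt{x^\top Mx}$.

### 3.3 IMLinUCB algorithm

The theorem of [11] sets the algorithm's parameter $\sigma$ to $1$, and we do the same. The algorithm maintains
$$
M_t=I+\sum_{s\le t}\sum_{e\in O_s}x_ex_e^\top,\qquad
\bar\theta_t=M_t^{-1}\sum_{s\le t}\sum_{e\in O_s}x_e\mathbf w_s(e).
$$
Given a parameter $c>0$, in round $t$ it computes the *widths* and upper confidence bounds
$$
z_{t,e}=\|x_e\|_{M_{t-1}^{-1}},\qquad
U_t(e)=\mathrm{Proj}_{[0,1]}\big(x_e^\top\bar\theta_{t-1}+c\,z_{t,e}\big).
$$
It then plays the set $\mathcal S_t$ that the oracle returns on input $U_t$.

### 3.4 Performance metrics

Let $\mathcal S^{\rm opt}$ maximize $f(\cdot,\bar w)$ over sets of $K$ nodes. The scaled regret is
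$$
R^{\alpha\gamma}(n)=\sum_{t=1}^n\mathbb E R_t,\qquad
R_t=f(\mathcal S^{\rm opt},\mathbf w_t)-\frac{f(\mathcal S_t,\mathbf w_t)}{\alpha\gamma}.
$$
Both values of $f$ lie between $K$ and $L$, so $R_t\le L-K$.

## 4 Analysis

### 4.1 Maximum observed relevance

An edge is *relevant* to a node $v\notin\mathcal S$ if it lies on a simple directed path that starts in $\mathcal S$, contains no second source, and ends at $v$. Let $N_{\mathcal S,e}$ count the nodes to which $e$ is relevant. Let $P_{\mathcal S,e}$ be the probability under $\bar w$ that $e$ is observed when $\mathcal S$ is played. The maximum observed relevance of [11] is
$$
C_*=\max_{|\mathcal S|=K}\Big(\sum_{e\in\mathcal E}N_{\mathcal S,e}^2P_{\mathcal S,e}\Big)^{1/2}\ \le\ (L-K)\sqrt{|\mathcal E|}.
$$

### 4.2 Regret guarantees

**Theorem 1.** *Suppose that $\bar w(e)=x_e^\top\theta^*$ for every edge, that $\|\theta^*\|_2\le D$, and that the oracle is an $(\alpha,\gamma)$-approximation oracle. Put*
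$$
\beta=d\log\Big(1+\frac{n|\mathcal E|}{d}\Big)+2\log\big(n(L+1-K)\big).
$$
*For any features and any $c\ge\sqrt{\beta+D^2}$, IMLinUCB satisfies*
$$
R^{\alpha\gamma}(n)\ \le\ \frac{2cC_*}{\alpha\gamma}\sqrt{n|\mathcal E|\log_2(1+n)}+1, \tag{2}
$$
*and therefore also*
$$
R^{\alpha\gamma}(n)\ \le\ \frac{2cC_*}{\alpha\gamma}\sqrt{dn|\mathcal E|\log_2\Big(1+\frac{n|\mathcal E|}{d}\Big)}+1. \tag{3}
$$

Section 4.3 outlines the proof, and Appendix A gives it in full.

**Relation to the original statement.** Theorem 1 of [11] takes $c=\sqrt\beta+D$, which is allowed here. It asserts (3) in general and (2) in the tabular case. Both assertions are contained in Theorem 1.

**Dependence on the dimension.** When $d\le|\mathcal E|$, the main term of (2) is smaller than that of (3) by a factor of at least $\sqrt d$. This is the range of interest, since the features span at most $|\mathcal E|$ dimensions. If $D=\tilde{\mathcal O}(\sqrt d)$, as is implicit in the asymptotic bounds of [11], then (2) reads
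$$
R^{\alpha\gamma}(n)=\tilde{\mathcal O}\Big(\frac{C_*\sqrt{d|\mathcal E|n}}{\alpha\gamma}\Big)\le\tilde{\mathcal O}\Big(\frac{(L-K)|\mathcal E|\sqrt{dn}}{\alpha\gamma}\Big).
$$
The general rates in [11] have $d$ in place of $\sqrt d$. Setting $d=|\mathcal E|$ above gives their tabular rates.

**Disconnected graphs.** The appendix of [11] refines the theorem for graphs with many components. Appendix B recovers that refinement as well.

### 4.3 Proof sketch

As long as the confidence bounds hold, a coupling charges the regret of a round to the edges observed in that round. The charge to $e$ is at most $2cN_{\mathcal S_t,e}z_{t,e}/(\alpha\gamma)$. The Cauchy–Schwarz inequality splits the total charge into the factor $C_*\sqrt n$ and the square root of the sum of the squared widths.

To bound the width of an edge, we discard the observations of all other edges. In the round of its $k$-th observation we still have $M_{t-1}\succeq kx_ex_e^\top$, which forces $z_{t,e}^2\le1/k$. Each edge therefore contributes at most $1+\frac12+\dots+\frac1n\le\log_2(1+n)$.

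The confidence bounds hold because the event $O_t=A$ involves only the edges in $A$. A product of mean-one factors over the observed edges can thus be completed to a product over all edges without changing its mean. The completed product has independent factors, so its mean is one.

## 5 Related Work

Chen et al. [2] analyzed IM semi-bandits with bounds that involve the reciprocal of the smallest observation probability. This factor was removed by Wen et al. [11], through a recursion over the steps of the diffusion, and by Wang and Chen [10], through a decomposition of the influence paths into a tree. Li et al. [6, Appendix E] proved the underlying smoothness inequality by coupling. Lemma 1 below is their argument summed over target nodes, and we claim no novelty for it. The regret decomposition and the Cauchy–Schwarz step that produces $C_*$ come from [11].

**Sums of widths.** Harmonic sums are standard in tabular UCB analyses, and bounding the width of a fixed arm by its own count is folklore. Our contribution here is to notice that this bound is never worse than the determinant bound behind Theorem 1 of [11]. We know of no earlier proof of that theorem along these lines. Takemura et al. [9] and Liu et al. [7] allow features that change over time, where counting is unavailable. Applied to IM, the bound of [7] for a related algorithm has order $\tilde{\mathcal O}(Ld\sqrt{|\mathcal E|n})$. For $d<|\mathcal E|$ this is better than the worst case of (2), so we do not claim the best rate for the problem.

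**Confidence bounds.** The integration in Lemma 3 is the method of mixtures [8], which also underlies [1]. Mixing the exponentiated squared loss avoids a separate estimate of the regularization bias. That device and the resulting radius appear in Flynn et al. [3] and Kirschner et al. [5]. The fact that an explored cluster is determined by the edges examined in exploring it is familiar from percolation theory. We use it in place of the breadth-first martingale of [11].

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] W. Chen, Y. Wang, Y. Yuan, and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 17, 2016.

[3] H. Flynn, D. Reeb, M. Kandemir, and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. *NeurIPS*, 2023.

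[4] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[5] J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

[6] S. Li, F. Kong, K. Tang, Q. Li, and W. Chen. Online influence maximization under linear threshold model. *NeurIPS*, 2020. arXiv:2011.06378.

[7] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*, 2023. arXiv:2303.17110.

[8] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1970.

[9] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021. arXiv:2101.07957.

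[10] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017. arXiv:1703.01610.

[11] Z. Wen, B. Kveton, M. Valko, and S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*, 2017. arXiv:1605.06593.

# Appendix

## A Proof of Theorem 1

We use the following property of the feedback twice.

**Locality.** *For fixed $\mathcal S$ and $A\subseteq\mathcal E$, whether $O(\mathcal S,y)=A$ depends only on the values of $y$ on $A$.*

Indeed, suppose that $O(\mathcal S,y)=A$, and alter $y$ outside $A$. The live paths from $\mathcal S$ lie in $A$, so they stay live. The edges from influenced to uninfluenced nodes lie in $A$, so they stay dead. Hence the same nodes are influenced.

### A.1 Main argument

The first lemma compares the spread under optimistic and true probabilities. It is proved in Section A.2.

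**Lemma 1.** *If $\bar w\le U\le1$ coordinatewise, then for every $\mathcal S$,*
$$
0\le f(\mathcal S,U)-f(\mathcal S,\bar w)\le\sum_{e\in\mathcal E}N_{\mathcal S,e}P_{\mathcal S,e}\big(U(e)-\bar w(e)\big).
$$

Let $\xi_t$ be the event $\|\bar\theta_{t-1}-\theta^*\|_{M_{t-1}}\le c$, which is determined by $\mathcal H_{t-1}$. On $\xi_t$, Cauchy–Schwarz gives $|x_e^\top\bar\theta_{t-1}-\bar w(e)|\le cz_{t,e}$. Since $\bar w(e)\in[0,1]$, it follows that
$$
0\le U_t(e)-\bar w(e)\le2cz_{t,e}\qquad\text{for all }e.
$$
Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. On $\xi_t$, the lower bound of Lemma 1 and (1) give
$$
\alpha\gamma f(\mathcal S^{\rm opt},\bar w)\le\alpha\gamma f(\mathcal S^{\rm opt},U_t)\le\mathbb E_tf(\mathcal S_t,U_t).
$$
Now use the upper bound of Lemma 1 and $P_{\mathcal S_t,e}=\mathbb P(e\in O_t\mid\mathcal H_{t-1},\mathcal S_t)$. On $\xi_t$,
$$
\alpha\gamma\,\mathbb E_tR_t\le\mathbb E_t\big[f(\mathcal S_t,U_t)-f(\mathcal S_t,\bar w)\big]\le2c\,\mathbb E_t\sum_{e\in O_t}N_{\mathcal S_t,e}z_{t,e}.
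$$
Off $\xi_t$, the last expression is still nonnegative, and $R_t\le L-K$. The definition of $C_*$ gives $\mathbb E\sum_t\sum_{e\in O_t}N_{\mathcal S_t,e}^2\le nC_*^2$. Sum over $t$, and apply Cauchy–Schwarz to the expectation and the two sums jointly:
$$
R^{\alpha\gamma}(n)\le\frac{2cC_*}{\alpha\gamma}\Big(n\,\mathbb E\sum_{t=1}^n\sum_{e\in O_t}z_{t,e}^2\Big)^{1/2}+(L-K)\sum_{t=1}^n\mathbb P(\xi_t\text{ fails}). \tag{4}
$$
The next two lemmas, proved in Sections A.3 and A.4, bound the two terms.

**Lemma 2.** *On every run, $\sum_{t=1}^n\sum_{e\in O_t}z_{t,e}^2\le|\mathcal E|\log_2(1+n)$.*

**Lemma 3.** *For $0\le t\le n$,*
$$
\mathbb P\big(\|\bar\theta_t-\theta^*\|_{M_t}>c\big)\le\Big(1+\frac{n|\mathcal E|}{d}\Big)^{d/2}\exp\Big(\frac{D^2-c^2}{2}\Big).
$$

Since $c^2\ge\beta+D^2$, Lemma 3 bounds each probability in (4) by $1/(n(L+1-K))$. The second term of (4) is thus at most $1$, and Lemma 2 gives (2). Bernoulli's inequality gives $1+n\le1+n|\mathcal E|\le(1+n|\mathcal E|/d)^d$, so (2) implies (3). ∎

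### A.2 Proof of Lemma 1

Draw independent uniform variables $r_e\in[0,1]$, and set $y(e)=\mathbf 1\{r_e\le\bar w(e)\}$ and $y'(e)=\mathbf 1\{r_e\le U(e)\}$. Then $y\le y'$, which gives the lower bound.

Let $v$ be influenced under $y'$ but not under $y$. Take a shortest $y'$-live path from $\mathcal S$ to $v$, and charge $v$ to the first $y$-dead edge $e$ on it. This edge is relevant to $v$, belongs to $O(\mathcal S,y)$, and has $y'(e)-y(e)=1$. At most $N_{\mathcal S,e}$ nodes are charged to $e$, so
$$
f(\mathcal S,y')-f(\mathcal S,y)\le\sum_{e\in\mathcal E}N_{\mathcal S,e}\,\mathbf 1\{e\in O(\mathcal S,y)\}\big(y'(e)-y(e)\big).
$$
The event $e\notin O(\mathcal S,y)$ is the union of the events $O(\mathcal S,y)=A$ with $e\notin A$. By locality, it is independent of $r_e$. Taking expectations proves the upper bound. ∎

### A.3 Proof of Lemma 2

Suppose that round $t$ is the $k$-th round in which $e$ is observed. Since $\|x_e\|_2\le1$,
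$$
M_{t-1}\succeq I+(k-1)x_ex_e^\top\succeq k\,x_ex_e^\top.
$$
Evaluating the outer quadratic forms at $M_{t-1}^{-1}x_e$ gives $z_{t,e}^2\ge kz_{t,e}^4$. As $u\le\log_2(1+u)$ on $[0,1]$, we get
$$
z_{t,e}^2\le\frac1k\le\log_2\frac{k+1}{k}.
$$
For each edge, the sum over $k\le n$ telescopes to at most $\log_2(1+n)$. ∎

### A.4 Proof of Lemma 3

Consider one round, with fixed sources $\mathcal S$, edge outcomes $\mathbf w$, and $O=O(\mathcal S,\mathbf w)$. If each $g_e$ is a function of $\mathbf w(e)$ with mean one, then
$$
\mathbb E\prod_{e\in O}g_e
=\sum_{A\subseteq\mathcal E}\mathbb E\Big[\mathbf 1\{O=A\}\prod_{e\in A}g_e\Big]
=\sum_{A\subseteq\mathcal E}\mathbb E\Big[\mathbf 1\{O=A\}\prod_{e\in\mathcal E}g_e\Big]
=\mathbb E\prod_{e\in\mathcal E}g_e=1. \tag{5}
$$
The second equality holds because, by locality, the inserted factors are independent of everything else in the bracket.

Let $\ell(\theta)=\sum_{s\le t}\sum_{e\in O_s}(\mathbf w_s(e)-x_e^\top\theta)^2$. Fix $\theta$, and put $a_e=x_e^\top(\theta-\theta^*)$ and $\eta_{s,e}=\mathbf w_s(e)-\bar w(e)$. For $|\eta|\le1$, convexity and $\cosh a\le\exp(a^2/2)$ give
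$$
\exp(a\eta)\le\cosh a+\eta\sinh a\le\exp(a^2/2)\,(1+\eta\tanh a).
$$
Therefore
$$
\mathbb E\exp\frac{\ell(\theta^*)-\ell(\theta)}2
=\mathbb E\prod_{s\le t}\prod_{e\in O_s}\exp\Big(a_e\eta_{s,e}-\frac{a_e^2}2\Big)
\le\mathbb E\prod_{s\le t}\prod_{e\in O_s}(1+\eta_{s,e}\tanh a_e)=1. \tag{6}
$$
The last step applies (5) conditionally on $(\mathcal H_{s-1},\mathcal S_s)$, for $s=t,\dots,1$.

By completing the square, $\ell(\theta)+\|\theta\|_2^2$ equals $\|\theta-\bar\theta_t\|_{M_t}^2$ plus a term that does not depend on $\theta$. So (6) and $\|\theta^*\|_2\le D$ yield
$$
\mathbb E\exp\frac{\|\theta^*-\bar\theta_t\|_{M_t}^2-\|\theta-\bar\theta_t\|_{M_t}^2}{2}\le\exp\frac{D^2-\|\theta\|_2^2}{2}.
$$
Integrate both sides over $\theta\in\mathbb R^d$, using Tonelli's theorem on the left. Both integrals are Gaussian, and cancelling $(2\pi)^{d/2}$ leaves
$$
\mathbb E\Big[(\det M_t)^{-1/2}\exp\big(\tfrac12\|\theta^*-\bar\theta_t\|_{M_t}^2\big)\Big]\le\exp(D^2/2).
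$$
The AM–GM inequality for the eigenvalues of $M_t$ gives
$$
\det M_t\le(\operatorname{tr}M_t/d)^d\le(1+n|\mathcal E|/d)^d. \tag{7}
$$
Markov's inequality now proves the lemma. ∎

## B Refinement for Disconnected Graphs

This section is not needed for Theorem 1. It recovers the variant stated as Theorem 2 in the appendix of [11]. Let $E_*$ be the largest total number of edges in at most $K$ weakly connected components of $\mathcal G$, so that $|O_t|\le E_*$ in every round.

**Theorem 2.** *Under the assumptions of Theorem 1, with $E_*$ replacing $|\mathcal E|$ in $\beta$,*
$$
R^{\alpha\gamma}(n)\le\frac{2cC_*}{\alpha\gamma}\sqrt{n\min\Big\{|\mathcal E|\log_2(1+n),\ dE_*\log_2\Big(1+\frac{nE_*}{d}\Big)\Big\}}+1.
$$

**Proof.** Since $|O_t|\le E_*$, both (7) and Lemma 3 hold with $E_*$ in place of $|\mathcal E|$. The second term of (4) is again at most $1$, and Lemma 2 gives the first entry of the minimum.

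For the second entry we use the determinant step of [11]. For each $e\in O_t$ we have $z_{t,e}\le1$, and hence
$$
\det M_t\ge\det(M_{t-1}+x_ex_e^\top)=(1+z_{t,e}^2)\det M_{t-1}\ge2^{z_{t,e}^2}\det M_{t-1}.
$$
Thus $\sum_{e\in O_t}z_{t,e}^2\le E_*\log_2(\det M_t/\det M_{t-1})$. The sum over $t$ is at most $E_*\log_2\det M_n\le dE_*\log_2(1+nE_*/d)$. Substituting this into (4) completes the proof. ∎
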